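\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{sproof}{\noindent\emph{Sketch of proof:}}{\qed\medskip}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ku}{\kappa^*_{\mathrm{u}}}

\begin{document}
\title{The Hardest Uniform Attribute to Hide in\\ Cache-Aided Coding with Perfect Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server with $N$ independent uniform files of $F$ bits serves $K\le N$ cache-aided users over a shared link, with the help of a secret key. Every user must decode without error, and the response must be exactly independent of a private attribute $X$ that is correlated with the files. We ask how the trade-off between cache size, delivery rate and key rate depends on $X$ as $F\to\infty$, and which attribute is the hardest to hide. We first consider attributes whose mutual information and max-information with each set $Y_S$ of files have the same rate. For these, the optimal key rate is the infimum, over ordinary non-private caching schemes with response $\C'$, of the largest excess of the rate of $I(X;Y_S)$ over that of $H(Y_S|\C')$. We then show that, at every cache size and delivery rate, the hardest uniformly distributed $\sigma F$-bit function of the database is its first $\sigma F$ bits. Among all uniformly distributed attributes of that size, the hardest is the same prefix with the files in a random order. These results allow arbitrary coded placement. At the Maddah-Ali--Niesen point with parameter $t$, every uniform attribute of at most $\frac{t}{t+1}F$ bits can be hidden with $O(\log F)$ key bits and $O(\log F)$ extra transmitted bits. This threshold is optimal among placements that are uncoded up to a relabeling of each file. Finally, for two users, $N\ge3$ and $\sigma\le1$, we determine the whole trade-off for the worst uniform attribute, over all placements.
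\end{abstract}

\section{Introduction}
We work with the network introduced by Zamani and Skoglund \cite{ZS}. A server stores files $Y_1,\dots,Y_N$ of $F$ bits and observes a private attribute $X$ that depends on them. Before any request is made, it writes $MF$ bits into the cache of each of $K$ users. Each user then names a file, and the server broadcasts one response $\C$. An adversary sees $\C$, but sees neither the caches nor a key $W$ that the server shares with the users. Decoding must be free of error, and $I(\C;X)$ must be zero. Throughout, the files are independent and uniform.

The two-part codes of \cite{ZS,ZS2} encrypt $X$ with a key of $\log|\X|$ bits and append a functional representation of the non-private response of \cite{MAN}. The other option in \cite{ZS} is to encrypt that whole response. In both cases the key ignores the way in which $X$ depends on the files. This suggests two questions. Which features of the attribute decide the price of hiding it? And which attribute of a given size is the most expensive? One might expect a complicated nonlinear function of the database to be the worst, since it matches none of the structure of a caching scheme. We show that, among uniformly distributed functions, the worst is a plain prefix of the database.

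Without privacy, the optimal rate is known under uncoded placement \cite{WTP,YMA}, and for two users under any placement \cite{Tian}. Hiding the entire database from an eavesdropper by means of cached keys is studied in \cite{STC,Bahrami}. Hiding unrequested files from the users themselves is a different constraint \cite{Rav}, for which the three-user trade-off was recently found \cite{FLK}. Compression that is independent of a prescribed attribute was developed in \cite{SBP,SP} for one user without a cache, and a sequential cache-aided version appears in \cite{ZOGS}.

Using one message to mask another is the idea behind weakly secure network coding \cite{BN} and block-secure index coding \cite{DSC}. Calmon et al.\ \cite{Calmon} deduce, from the secrecy of small sets of symbols, bounds on how well functions of the source can be estimated. Entropically secure ciphers \cite{RW,DS} hide functions of a high-entropy message approximately, using a short key. Matsumoto and Hayashi \cite{MH} obtain secrecy by applying a random bijection to all messages jointly. A joint bijection is not available here, because a user decodes only one file. We therefore relabel each file separately, which leads to one condition for each set of files. We prove that these conditions are necessary, and that they yield exact independence at a negligible extra cost. We are not aware of an earlier characterization of this kind for the model of \cite{ZS}.

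The paper is arranged as follows.\\
\textbf{(i)} Section~\ref{sec:model} states the problem, and Section~\ref{sec:pre} collects the tools.\\
\textbf{(ii)} Section~\ref{sec:main} presents three designs and evaluates the first at the corner points of \cite{MAN}.
\begin{itemize}
\item The first design makes any scheme with linear delivery perfectly private, for any attribute and any $F$.
\item The second starts from any scheme. It is asymptotically optimal for the regular attributes defined below.
\item The third shows that prefixes are the hardest uniform attributes.
\end{itemize}
\textbf{(iii)} Section~\ref{sec:app} solves the worst case for two users, $N\ge3$, and uniform attributes no longer than a file.\\
Section~\ref{sec:con} concludes. Complete proofs are in Appendix~A.

\section{System Model and Problem Formulation}\label{sec:model}
Logarithms are to base $2$. We write $q=2^F$, $u^+=\max\{u,0\}$, $Y_S=(Y_n)_{n\in S}$, and $\xi(S)=\sum_{n\in S}\xi_n$ for a vector $\xi$. The numbers $N\ge K$ are fixed, and $Y=(Y_1,\dots,Y_N)$ is uniform on $\mathcal Y=(\{0,1\}^F)^N$. The attribute $X$ has finite support $\X$. The key $W$ is uniform on $[T]$ and independent of $(X,Y)$.

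In an \emph{$(M,R,T)$ private code}, user $k$ stores $Z_k=\theta_k(Y)$, which takes at most $2^{MF}$ values. For a demand $d\in[N]^K$, the encoder maps $(X,Y,W)$ and local randomness to a word $\C_d$ of a prefix-free code. For every $d$ we require that
\begin{enumerate}
\item user $k$ recovers $Y_{d_k}$ from $(Z_k,W,\C_d,d)$ with probability one;
\item $I(\C_d;X)=0$;
\item the expected length of $\C_d$ is at most $RF$ for every value of the key.
\end{enumerate}
The last condition implies $H(\C_d)\le RF$. Our lower bounds use it only in this form.

For asymptotic statements, an attribute is a sequence $\mathbf X=(X_F)_{F\ge1}$ with $\log|\X_F|=O(F)$. A nonnegative triple $(M,R,\kappa)$ is \emph{achievable} for $\mathbf X$ if, for every $\epsilon>0$ and all large $F$, there is an $(M+\epsilon,R+\epsilon,T)$ private code with $\log T\le(\kappa+\epsilon)F$. Let $\kappa^*(M,R;\mathbf X)$ be the least achievable $\kappa$, or $\infty$ if there is none.

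A \emph{plain $(M,R)$ scheme} is a zero-error caching scheme with no key and no attribute. It may have any file size $F_0$ and a randomized encoder. Its caches take at most $2^{MF_0}$ values, and its responses satisfy $H(\C'_d)\le RF_0$. Its \emph{equivocation} is
\[
\eta(S)=\min_{d}\frac{H(Y_S|\C'_d)}{F_0},\qquad S\subseteq[N].
\]
For a set function $a$ with $a(\emptyset)=0$, define
\begin{equation}\label{eq:Delta}
\Delta(M,R;a)=\lim_{\epsilon\downarrow0}\ \inf_{\text{plain }(M+\epsilon,R+\epsilon)\text{ schemes}}\ \max_{S\subseteq[N]}\big(a(S)-\eta(S)\big).
\end{equation}
The term $S=\emptyset$ shows that $\Delta\ge0$.

The max-information between $X$ and $Y_S$ is
\[
I_\infty(X;Y_S)=\log\max_{x,y_S}\frac{P(y_S|x)}{P(y_S)}\ \ge\ I(X;Y_S).
\]
We call $\mathbf X$ \emph{regular with profile $a$} if $I(X_F;Y_S)/F$ and $I_\infty(X_F;Y_S)/F$ both tend to $a(S)$ for every $S$. For a linear function of the database, for example, the two quantities are equal, so only convergence is needed.

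We call $\mathbf X$ \emph{uniform of size $\sigma$} if $X_F$ is uniform on $\X_F$ and $\log|\X_F|\le\sigma F+o(F)$. Its dependence on $Y$ is arbitrary, and it need not be regular. Such an attribute satisfies
\begin{equation}\label{eq:unif}
I_\infty(X_F;Y_S)\le\min\{\log|\X_F|,\ |S|F\}.
\end{equation}

\begin{remark}
The encoder uses $X$ and local randomness, as do the codes of \cite{ZS}. As there, the caches are deterministic functions of the database, and the code may be designed for the given $P_{XY}$. A zero key rate permits a key of $o(F)$ bits.
\end{remark}

\section{Preliminaries and Background}\label{sec:pre}
We begin with two known facts. For an integer $1\le t<K$, put
\[
M_t=\frac{Nt}{K},\qquad R_t=\frac{K-t}{t+1},\qquad p_i=\frac{\binom{K-i}{t}}{\binom Kt},\qquad \rho_m=\sum_{i=1}^m p_i=\frac{\binom K{t+1}-\binom{K-m}{t+1}}{\binom Kt}.
\]
The placement of \cite{MAN} cuts $Y_n$ into equal subfiles $Y_{n,\Omega}$, one for each $t$-subset $\Omega$ of users, and gives $Y_{n,\Omega}$ to the users in $\Omega$. Under this placement, a demand with $m$ distinct files can be served without error by $\rho_mF$ bits, which are XORs of subfiles \cite[Sec.~IV]{YMA}. Note that $\rho_K=R_t$. The second fact is the usual converse step for uncoded placement.

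\begin{lemma}[\cite{WTP,YMA}]\label{lem:chain}
In a plain scheme, let users $k_1,\dots,k_j$ request files $n_1,\dots,n_j$, and let $B\subseteq[N]$. Then
\[
H(\C'_d|Y_B)\ge\sum_{i=1}^jH(Y_{n_i}|Y_B,Y_{n_1},\dots,Y_{n_{i-1}},Z_{k_1},\dots,Z_{k_i})
+H(\C'_d|Y_B,Y_{n_1},\dots,Y_{n_j},Z_{k_1},\dots,Z_{k_j}).
\]
\end{lemma}
This follows by iterating $H(\C'_d|G)\ge H(\C'_d|G,Z_k)=H(Y_{d_k}|G,Z_k)+H(\C'_d|G,Z_k,Y_{d_k})$, which holds for any random variable $G$.

The next two lemmas drive all three designs and are proved in Appendix~A. A \emph{relabeling} is a map $\pi y=(\pi_1y_1,\dots,\pi_Ny_N)$, where each $\pi_n$ is a permutation of $\{0,1\}^F$. For $f:\mathcal Y\to[0,\infty)$, let
\[
\|f\|_S=\max_{y_S}\sum_{y_{[N]\setminus S}}f(y).
\]

\begin{lemma}\label{lem:relabel}
Let $r$ be a positive integer. Consider fewer than $2^r$ pairs $(f,g)$ of nonnegative functions on $\mathcal Y$, each satisfying $q^{|S|}\|f\|_S\|g\|_S\le L$ for all $S\subseteq[N]$. There is a relabeling $\pi$ such that every pair satisfies
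\[
q^N\sum_yf(y)g(\pi y)\le2(3r)^NL .
\]
\end{lemma}

\begin{lemma}\label{lem:exact}
Let $V\in\{0,1\}^\ell$, $\ell\ge1$, satisfy $P(v|x)\le\lambda2^{-\ell}$ for all $x,v$. Let $W$ be an independent uniform key with
\[
T=2\big\lceil3\lambda\ell^2\ln(2^{\ell+2}|\X|)\big\rceil
\]
values. There is a randomized map from $(X,V,W)$ to a word of $\ell+\lceil\log\ell\rceil$ bits that is independent of $X$ and, together with $W$, determines $V$.
\end{lemma}

\begin{remark}
The proof of Lemma~\ref{lem:exact} first adds a pad from a short list, as in \cite{RW,DS}. This gives approximate independence. One further key bit, applied at a suitably drawn position, makes the independence exact.
\end{remark}

\section{Main Results}\label{sec:main}
\subsection{First design based on relabeling the files}
\begin{theorem}\label{th:one}
Take a plain scheme for $F$-bit files, with placement $(\theta_k)$, whose responses are $\mathbb F_2$-linear functions of $Y$ of at most $\ell$ bits, $\ell\ge1$. For any attribute $X$, let
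\[
D=\max_{d,S}\big(I_\infty(X;Y_S)-H(Y_S|\C'_d)\big),\qquad r=\ell+\lceil\log(N^K|\X|)\rceil+2 .
\]
There are a relabeling $\pi$ and a private code with caches $\theta_k(\pi Y)$, responses of $\ell+\lceil\log\ell\rceil$ bits, and
\[
\log T\le D+(N+3)\log(3r).
\]
\end{theorem}
\begin{sproof}
We run the plain scheme on $\pi Y$. By Lemma~\ref{lem:relabel}, conditioning on $X$ raises the probability of a response by a factor of at most $2^{D+1}(3r)^N$. Lemma~\ref{lem:exact} removes this factor. Appendix~A gives the details.
\end{sproof}

\subsection{Second design based on an arbitrary plain scheme}
The conditions in Theorem~\ref{th:one} have a short converse.

\begin{lemma}\label{lem:conv}
An $(M,R,T)$ private code for $X$ yields a plain $(M,R)$ scheme with $\eta(S)\ge(I(X;Y_S)-\log T)/F$ for all $S$. Its placement consists of $T$ copies of the given placement.
\end{lemma}
\begin{proof}
Since $\C_d$ is independent of $X$,
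\[
H(Y_S|\C_d,W)+\log T\ge H(Y_S|\C_d)\ge I(X;Y_S|\C_d)=I(X;Y_S,\C_d)\ge I(X;Y_S).
\]
Run $T$ independent copies of the code on files of $TF$ bits. In copy $w$, fix the key to $w$ and let the encoder draw $X$ from $P_{X|Y}$. The response has entropy $TH(\C_d|W)\le RTF$, and the conditional entropy of the files in $S$ given the response is $TH(Y_S|\C_d,W)$.
\end{proof}

\begin{theorem}\label{th:profile}
For any $\mathbf X$, put $\underline a(S)=\liminf_F I(X_F;Y_S)/F$ and $\overline a(S)=\limsup_F I_\infty(X_F;Y_S)/F$. Then
\[
\Delta(M,R;\underline a)\le\kappa^*(M,R;\mathbf X)\le\Delta(M,R;\overline a).
\]
In particular, if $\mathbf X$ is regular with profile $a$, then $\kappa^*(M,R;\mathbf X)=\Delta(M,R;a)$, and fixed-length codes attain this value.
\end{theorem}
\begin{sproof}
The lower bound is Lemma~\ref{lem:conv}. For the upper bound we repeat a plain scheme many times and keep only typical responses. To preserve zero error, we move every database into the typical set by one of $NF+1$ shifts. Lemmas~\ref{lem:relabel} and~\ref{lem:exact} then apply. See Appendix~A.
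\end{sproof}

\begin{remark}
Two regular attributes with the same profile thus have the same trade-off, whatever their algebraic form. The theorem is a reduction and not a single-letter formula: deciding whether $\Delta$ is finite is already the non-private caching problem. Theorems~\ref{th:corner} and~\ref{th:two} give explicit key rates.
\end{remark}

\subsection{Third design based on a decomposition: the hardest attribute}
Fix $0<\sigma\le N$. The \emph{prefix} of size $\sigma$ consists of the first $\lfloor\sigma F\rfloor$ bits of the string $Y_1Y_2\cdots Y_N$. The \emph{shuffled prefix} consists of a uniformly random order $\tau$ of $[N]$, independent of $Y$, together with the first $\lfloor\sigma F\rfloor$ bits of $Y_{\tau(1)}\cdots Y_{\tau(N)}$. Both are uniform of size $\sigma$. Define $\xi^\tau\in[0,1]^N$ by $\xi^\tau_{\tau(i)}=\min\{1,(\sigma-i+1)^+\}$. This vector records how much of each file the prefix in the order $\tau$ covers.

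\begin{theorem}\label{th:hard}
For every $(M,R,\kappa)$, the following are equivalent.
\begin{itemize}
\item[(a)] The triple is achievable for every uniform attribute of size $\sigma$.
\item[(b)] The triple is achievable for the shuffled prefix of size $\sigma$.
\item[(c)] For every $\epsilon>0$ there are plain $(M+\epsilon,R+\epsilon)$ schemes, one for each $\tau$ and all with the same placement, such that $\eta_\tau(S)\ge\xi^\tau(S)-\kappa-\epsilon$ for all $S$.
\end{itemize}
Moreover, a triple that is achievable for the prefix of size $\sigma$ is achievable for every uniform attribute of size $\sigma$ that is a function of $Y$.
\end{theorem}
\begin{sproof}
Each $P_{Y|X=x}$ splits into a bounded number of pieces. The marginals of each piece are dominated by those of an attribute that exposes a fraction $\xi_n$ of file $n$, with $\sum_n\xi_n=\sigma$. Every such $\xi$ is a mixture of the vectors $\xi^\tau$, so each piece can be served by time sharing. The delivery can always be matched to the piece. The placement can be matched to it too when $X$ is a function of $Y$. See Appendix~A.
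\end{sproof}

\begin{example}
Uniformity cannot be dropped. Let $K=1$, $N=4$, $M=R=1$ and $\sigma=2$. Cache the XOR of all files and send the XOR of the three unrequested ones. Then $\eta(S)\ge\min\{|S|,2\}$, so $\kappa^*=0$ for every uniform attribute of size $2$, by \eqref{eq:unif} and Theorem~\ref{th:profile}.

Now let $X=Y$ on a set $B$ of $q^2-1$ databases, and let $X$ take one further value elsewhere. In a private code, fix for each of the four demands a response of positive probability. By privacy it can occur for each $y\in B$, under some value of the key. Hence $y\in B$ is determined by its cache content and four key values. This gives $q^{1+\epsilon}T^4\ge q^2-1$, so $\kappa^*\ge1/4$.
\end{example}

\subsection{Key rates at the Maddah-Ali--Niesen points}
A placement is \emph{uncoded up to relabeling} if, for some relabeling $\pi$, each cache holds a fixed subset of the bits of $\pi Y$. Let $\ku$ be the least key rate at $(M_t,R_t)$ among codes with such placements. Upper bounds on $\ku$ also bound $\kappa^*$.

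\begin{theorem}\label{th:corner}
Let $1\le t<K\le N$.
\begin{itemize}
\item[(i)] Every uniform attribute of size $\sigma\le1$ has $\ku\le\big(\sigma-\frac t{t+1}\big)^+$, with equality for the prefix. If $X$ is uniform and $\log|\X|\le\frac t{t+1}F$, then caches of $M_tF$ bits, responses of $R_tF+O(\log F)$ bits and a key of $O(\log F)$ bits suffice.
\end{itemize}
Next, let $s$ be a positive integer with $K\ge s(t+1)$ and $N\ge s+\frac{K-t}{t}$.
\begin{itemize}
\item[(ii)] Every uniform attribute of size $s$ has $\ku\le\frac s{t+1}+\frac{2ts^2}K$. The prefix of size $s$ has $\ku\ge\frac s{t+1}-\frac{2ts^2}K$.
\item[(iii)] Every regular attribute whose profile satisfies $a([N])\le\frac{st}{t+1}$ has
\[
\Big|\,\ku-\max_{S}\Big(a(S)-\frac t{t+1}|S|\Big)\Big|\le\frac{2ts^2}{K}.
\]
\end{itemize}
\end{theorem}
\begin{sproof}
Repeated requests expose more of a file, but they also leave part of the rate $R_t$ unused. We spend that part on a longer delivery in which cached subfiles serve as masks. In the resulting scheme no file leaks more than $F/(t+1)$ bits, and Theorem~\ref{th:one} applies. For the converse, rate $R_t$ forces almost every bit to be cached exactly $t$ times. A Shearer-type inequality then shows that repeated requests must leak this much. See Appendix~A.
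\end{sproof}

For fixed $s$ and $t$ and many users, part (ii) says that the key of $\log|\X|$ bits used in \cite{ZS} can be divided by the multicast gain $t+1$, at the non-private delivery rate.

\begin{example}
Let $N=K=3$ and $t=1$, so $M_t=R_t=1$. If two or three different files are requested, the delivery of \cite{YMA} leaks at most $F/3$ bits about any one file. If all users request $Y_1$, it sends and leaks $2F/3$ bits. In that case we use it on three quarters of each file, and use the masked delivery, of rate $2$, on the last quarter. The rate is $\frac34\cdot\frac23+\frac14\cdot2=1$ and the leakage is $F/2$. Hence any uniform attribute of $F/2$ bits can be hidden with $F+O(\log F)$ transmitted bits and $O(\log F)$ key bits. For the prefix of this size, the two-part codes of \cite{ZS} use $F/2$ key bits and send at least $3F/2$ bits when the requests are distinct.
\end{example}

\section{Application: Cache-Aided Networks with Two Users}\label{sec:app}
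For two users, Theorem~\ref{th:hard} lets us treat all cache sizes and all placements.

\begin{theorem}\label{th:two}
Let $K=2$, $N\ge3$, $0\le M\le N$ and $0<\sigma\le1$. A nonnegative triple $(M,R,\kappa)$ is achievable for every uniform attribute of size $\sigma$ if and only if
\begin{gather}
3M+NR\ge2N,\qquad M+NR\ge N,\label{eq:two1}\\
\sigma-\kappa\le\min\Big\{M,\ NR+\Big(3-\frac1N\Big)M-2N+1\Big\}.\label{eq:two2}
\end{gather}
\end{theorem}
The proof is in Appendix~A. The inequalities \eqref{eq:two1} describe the non-private trade-off \cite{MAN,Tian}, so \eqref{eq:two2} is the exact price of privacy. Its second term reflects a conflict. Content common to both caches can mask a repeated request, but it raises the rate needed for distinct requests. At $(M,R)=(N/2,1/2)$ the condition reads $\kappa\ge\sigma-\frac12$. In this case, therefore, no coded placement improves the worst-case threshold of Theorem~\ref{th:corner}(i).

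\section{Conclusion}\label{sec:con}
For independent uniform files, hiding a regular attribute perfectly is asymptotically equivalent to leaving enough equivocation in each set of files. Among uniform attributes of a given size, a prefix of the database is the hardest, with the files in a random order if the attribute need not be a function of the database. This gave explicit key rates at the corner points of \cite{MAN} and for two users. Our relabelings come from a probabilistic argument, and we give no efficient construction. We have not settled whether the lower bounds of Theorem~\ref{th:corner} hold for all coded placements, nor what happens for correlated files.

\section*{Appendix A}
\subsection*{Proof of Lemma~\ref{lem:relabel}:}
Draw $\pi_1,\dots,\pi_N$ independently and uniformly. Fix a pair $(f,g)$ and let $\Phi=q^N\sum_yf(y)g(\pi y)$. We bound $\E\Phi^r$.

The \emph{pattern} of a tuple $(y^1,\dots,y^r)\in\mathcal Y^r$ is the list $\mathcal P=(\mathcal P_1,\dots,\mathcal P_N)$ of partitions of $[r]$ in which $i$ and $j$ share a block of $\mathcal P_n$ exactly when $y^i_n=y^j_n$. Let $|\mathcal P_n|$ be the number of blocks. Let $f[\mathcal P]$ be the sum of $\prod_if(y^i)$ over tuples with pattern $\mathcal P$, and define $g[\mathcal P]$ likewise. The image under $\pi$ of a tuple is uniform among the $\prod_n(q)_{|\mathcal P_n|}$ tuples with the same pattern, where $(q)_j=q(q-1)\cdots(q-j+1)$. Hence
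\[
\E\Phi^r=\sum_{\mathcal P}\frac{q^{Nr}f[\mathcal P]\,g[\mathcal P]}{\prod_n(q)_{|\mathcal P_n|}},
\]
where the sum runs over the at most $r^{Nr}$ patterns that occur.

Fix $\mathcal P$, and let $S_i$ be the set of $n$ for which $y^i_n$ equals one of $y^1_n,\dots,y^{i-1}_n$. Then $\sum_n|\mathcal P_n|=Nr-\sum_i|S_i|$. The earlier points determine $y^i_{S_i}$. Summing over $y^r,y^{r-1},\dots,y^1$ in turn therefore gives $f[\mathcal P]\le\prod_i\|f\|_{S_i}$, and the same holds for $g$. Also $(q)_j\ge(q!)^{j/q}\ge(q/3)^j$ for $j\le q$. So each term of the sum is at most
\[
3^{Nr}\prod_{i=1}^rq^{|S_i|}\|f\|_{S_i}\|g\|_{S_i}\le3^{Nr}L^r .
\]
Thus $\E\Phi^r\le((3r)^NL)^r$. By Markov's inequality, $\Phi>2(3r)^NL$ has probability at most $2^{-r}$. A union bound over the pairs finishes the proof. \qed

\subsection*{Proof of Lemma~\ref{lem:exact}:}
Write $T=2T'$ and $W=(W',W'')\in[T']\times\{0,1\}$. Draw pads $z_1,\dots,z_{T'}$ independently and uniformly from $\{0,1\}^\ell$. For fixed $x$ and $u$, the variables $2^\ell P(V=u\oplus z_w|x)/\lambda$ are independent, lie in $[0,1]$ and have mean $1/\lambda$. By the Chernoff bound, their sum differs from its mean by a relative amount above $1/\ell$ with probability at most
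\[
2\exp\big(-T'/(3\lambda\ell^2)\big)\le2^{-\ell-1}/|\X| .
\]
We can therefore fix pads for which $U=V\oplus z_{W'}$ satisfies $|2^\ell P(U=u|x)-1|\le1/\ell$ for all $x,u$.

Fix $x$ and put $\varphi(u)=2^\ell P(U=u|x)$. Let $\varphi_i$ be the average of $\varphi$ over coordinates $i+1,\dots,\ell$, so that $\varphi_0=1$ and $\varphi_\ell=\varphi$. With $\mathbf e_i$ the $i$-th unit vector, set
\[
\delta_i(u)=\varphi_i(u)-\varphi_{i-1}(u)=\tfrac12\big(\varphi_i(u)-\varphi_i(u\oplus\mathbf e_i)\big).
\]
Then $|\delta_i|\le1/\ell$, $\delta_i(u\oplus\mathbf e_i)=-\delta_i(u)$, and $\sum_i(1/\ell+\delta_i(u))=\varphi(u)$.

Given $X=x$ and $U=u$, the encoder selects $i\in[\ell]$ with probability $(1/\ell+\delta_i(u))/\varphi(u)$ and sends $(i,\,u\oplus W''\mathbf e_i)$. Given $X=x$, the word $(i,c)$ has probability
\[
\frac{2^{-\ell}}{2}\Big(\frac1\ell+\delta_i(c)+\frac1\ell+\delta_i(c\oplus\mathbf e_i)\Big)=\frac{2^{-\ell}}{\ell},
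\]
which does not depend on $x$. A holder of the key recovers $U$ and then $V$. \qed

\subsection*{Proof of Theorem~\ref{th:one}:}
Delete linearly dependent bits from $\C'_d$ and append fresh random bits, so that the response becomes uniform on $\{0,1\}^\ell$. The law $g_{d,v}$ of $Y$ given the response $v$ is uniform on an affine subspace. Hence $\|g_{d,v}\|_S=2^{-H(Y_S|\C'_d)}$. The law $f_x$ of $Y$ given $X=x$ has $\|f_x\|_S\le q^{-|S|}2^{I_\infty(X;Y_S)}$.

Apply Lemma~\ref{lem:relabel} with $L=2^D$ to the fewer than $2^r$ pairs $(f_x,g_{d,v})$, and run the scheme on $\pi Y$. User $k$ decodes $\pi_{d_k}Y_{d_k}$ and inverts $\pi_{d_k}$. By Bayes' rule, the response $V$ satisfies
\[
P(v|x)=2^{-\ell}q^N\sum_yf_x(y)g_{d,v}(\pi y)\le\lambda2^{-\ell},\qquad\lambda=2^{D+1}(3r)^N .
\]
Apply Lemma~\ref{lem:exact} for each $d$. It uses $T\le6\lambda r^3\le2^D(3r)^{N+3}$ key values. \qed

\subsection*{Proof of Theorem~\ref{th:profile}:}
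The lower bound follows from Lemma~\ref{lem:conv} by letting $F\to\infty$ and then $\epsilon\to0$. For the upper bound we prove a lemma that will also serve for Theorem~\ref{th:hard}. The covering by random shifts in its proof is a standard device \cite{Laut}.

\begin{lemma}\label{lem:typ}
Fix $\epsilon>0$, $\delta\ge0$, and finitely many plain $(M,R)$ schemes, indexed by $b$, with a common placement and equivocations $\eta_b$. For each $b$ and $F$, let $\mathcal F_b$ be a set of $2^{O(F)}$ nonnegative functions on $\mathcal Y$ with
\[
\|f\|_S\le q^{\eta_b(S)+\delta-|S|}\qquad\text{for all }S .
\]
Put $\ell=\lceil(R+2\epsilon)F\rceil$. For all large $F$ there are zero-error keyless schemes for $F$-bit files, indexed by $b$, with a common placement of cache size $M$ and with responses in $\{0,1\}^\ell$, whose encoders $Q_{b,d}(v|y)$ satisfy
\[
\sum_yf(y)Q_{b,d}(v|y)\le q^{\delta+4\epsilon}2^{-\ell}\qquad\text{for all }b,\ f\in\mathcal F_b,\ d,\ v .
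\]
\end{lemma}
\begin{proof}
Run $\lfloor F/F_0\rfloor$ independent copies of the given schemes, and send the $O(1)$ remaining bits of the database uncoded. For $\iota=(b,d)$, let $P_\iota(y,c)$ be the resulting law of the database and the response. Let $h_\iota\le R$ be the entropy of the response of one copy, divided by $F_0$. Let $G_\iota$ be the set of pairs $(y,c)$ of positive probability with
\[
q^{-h_\iota-\epsilon}\le P_\iota(c)\le q^{-h_\iota+\epsilon},\qquad P_\iota(y_S|c)\le q^{-\eta_b(S)+\epsilon}\quad\text{for all }S .
\]
By the law of large numbers, $P_\iota(G_\iota)\to1$. Call $y$ \emph{good} if $P_\iota(G_\iota|y)\ge\frac12$ for every $\iota$. For large $F$, at least half of $\mathcal Y$ is good.

Let $J=NF+1$. For independent uniform $u_1,\dots,u_J\in\mathcal Y$, the probability that some $y$ has no good shift $y\oplus u_j$ is at most $q^N2^{-J}<1$. Fix shifts for which every $y$ has one, and define
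\[
g_{\iota,j,c}(y)=P_\iota(y\oplus u_j|c)\,\mathbf 1\{(y\oplus u_j,c)\in G_\iota\}.
\]
Then $\|g_{\iota,j,c}\|_S\le q^{-\eta_b(S)+\epsilon}$, and at most $q^{h_\iota+\epsilon}$ words $c$ occur in $G_\iota$. Choose $\pi$ by applying Lemma~\ref{lem:relabel} to all pairs $(f,g_{\iota,j,c})$ with $\iota=(b,d)$ and $f\in\mathcal F_b$. Here $L=q^{\delta+\epsilon}$ and $r=O(F)$.

Given $y$, let $j$ be the first index for which $y'=\pi y\oplus u_j$ is good, and fill the caches from $y'$. This does not depend on $\iota$. For delivery, draw $c$ from $P_\iota(\cdot|y')$ conditioned on $(y',c)\in G_\iota$. Describe $(j,c)$ by $\ell_\iota=\lceil\log J+(h_\iota+\epsilon)F\rceil\le\ell$ bits, and append $\ell-\ell_\iota$ random bits. Each user decodes its file of $y'$ and undoes the shift and the relabeling.

The probability of $(j,c)$ given $y$ is at most $2P_\iota(c)q^Ng_{\iota,j,c}(\pi y)$. Therefore
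\[
\sum_yf(y)Q_\iota(v|y)\le2^{\ell_\iota-\ell}\cdot2q^{-h_\iota+\epsilon}\cdot2(3r)^Nq^{\delta+\epsilon}\le8J(3r)^Nq^{\delta+3\epsilon}2^{-\ell}.
\]
For large $F$ we have $8J(3r)^N\le q^\epsilon$.
\end{proof}

Suppose that $\Delta=\Delta(M,R;\overline a)$ is finite. Take a plain $(M+\epsilon,R+\epsilon)$ scheme with $\overline a(S)-\eta(S)\le\Delta+\epsilon$ for all $S$. For large $F$, the functions $P_{Y|X=x}$ satisfy the hypothesis of Lemma~\ref{lem:typ} with $\delta=\Delta+2\epsilon$. We obtain responses with $P(v|x)\le q^{\Delta+6\epsilon}2^{-\ell}$, where $\ell=\lceil(R+3\epsilon)F\rceil$. Lemma~\ref{lem:exact} turns them into a fixed-length private code with $\log T\le(\Delta+6\epsilon)F+O(\log F)$. \qed

\subsection*{Proof of Theorem~\ref{th:hard}:}
Let $\Xi=\{\xi\in[0,1]^N:\sum_n\xi_n=\sigma\}$. A vertex of $\Xi$ has at most one fractional coordinate, so $\Xi$ is the convex hull of the vectors $\xi^\tau$. The following splitting is in the spirit of \cite{Alon}.

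\begin{lemma}\label{lem:split}
For every $\epsilon>0$ there is a finite family of vectors $\xi^b\in\Xi$, independent of $F$, with the following property. If $P$ is a distribution on $\mathcal Y$ with $\max_yP(y)\le q^{\sigma+\epsilon-N}$, then its support has a partition into sets $A_b$ with
\[
\|P\mathbf 1_{A_b}\|_S\le q^{\xi^b(S)+2\epsilon-|S|}\qquad\text{for all }b,\ S .
\]
\end{lemma}
\begin{proof}
For $y$ in the support, let $b_n(y)$ be the least multiple of $1/\lceil N/\epsilon\rceil$ that is at least
\[
\max\{-N,\ 1+\log_qP(y_n|y_1,\dots,y_{n-1})\}.
\]
Then $b(y)$ lies in a fixed finite grid in $[-N,1]^N$. We have $\sum_nb_n(y)\le\sigma+2\epsilon$. Indeed, the sum is negative if some coordinate equals $-N$, and otherwise it is at most $N+\log_qP(y)+\epsilon$. For each grid point $b$ with $\sum_nb_n\le\sigma+2\epsilon$, let $A_b=\{y:b(y)=b\}$ and $\beta=\sum_n(-b_n)^+$.

Let $\phi_n(y_1,\dots,y_n)$ equal $P(y_n|y_1,\dots,y_{n-1})$ when this is defined and at most $q^{b_n-1}$, and let it be zero otherwise. Then
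\[
P\mathbf 1_{A_b}\le\prod_n\phi_n,\qquad\phi_n\le q^{b_n-1},\qquad\sum_{y_n}\phi_n\le\min\{1,q^{b_n}\}.
\]
Fix $y_S$ and eliminate the factors in the order $n=N,\dots,1$. Use the second bound for $n\in S$ and the third for $n\notin S$. This gives $\|P\mathbf 1_{A_b}\|_S\le q^{b^+(S)-\beta-|S|}$, where $b^+=(b_n^+)_n\in[0,1]^N$.

If $b^+([N])\le\sigma$, obtain $\xi^b\in\Xi$ by raising coordinates of $b^+$. Otherwise obtain it by lowering them, by a total of $b^+([N])-\sigma\le\beta+2\epsilon$. In both cases $\xi^b(S)\ge b^+(S)-\beta-2\epsilon$.
\end{proof}

The implication (a)$\Rightarrow$(b) is immediate.

\emph{(b)$\Rightarrow$(c).} Take a private code for the shuffled prefix with $F$ large, and condition on $\tau$. The laws of $(Y,W)$ and of $\C_d$ do not change, and $\C_d$ is still independent of the prefix in the order $\tau$. This prefix has mutual information at least $\xi^\tau(S)F-1$ with $Y_S$. Lemma~\ref{lem:conv} gives the required schemes, and their placement does not depend on $\tau$.

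\emph{(c)$\Rightarrow$(a).} Take the vectors $\xi^b$ of Lemma~\ref{lem:split}, and write each as a convex combination of the $\xi^\tau$. Use many copies of the common placement, and use delivery $\tau$ in approximately the corresponding fraction of the copies. Conditional entropies add over the copies. We get plain $(M+\epsilon,R+\epsilon)$ schemes with a common placement and $\eta_b(S)\ge\xi^b(S)-\kappa-2\epsilon$.

Let $\mathbf X$ be uniform of size $\sigma$. For large $F$, \eqref{eq:unif} lets us apply Lemma~\ref{lem:split} to each $P_{Y|X=x}$, giving sets $A_{x,b}$. The functions $f_{x,b}=P_{Y|X=x}\mathbf 1_{A_{x,b}}$ satisfy the hypothesis of Lemma~\ref{lem:typ} with $\delta=\kappa+4\epsilon$. Use the placement of that lemma. The encoder finds the $b$ with $Y\in A_{X,b}$, draws $v$ from $Q_{b,d}(\cdot|Y)$, and forms the string $(b,v)$ of $\ell+O(1)$ bits. All users can decode from this string, and
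\[
P(b,v|x)=\sum_yf_{x,b}(y)Q_{b,d}(v|y)\le q^{\kappa+8\epsilon}2^{-\ell}.
\]
Lemma~\ref{lem:exact} gives a private code with $\log T\le(\kappa+8\epsilon)F+O(\log F)$. Since $\epsilon$ is arbitrary, (a) follows.

\emph{Functions of the database.} Start from a code for the prefix. Lemma~\ref{lem:conv} and permutations of the file indices give the schemes in (c), except that the placement may depend on $\tau$. Time sharing gives the schemes indexed by $b$, each now with its own placement. Apply Lemma~\ref{lem:typ} to each $b$ separately. Since $X$ is a function of $Y$, so is $b$, and the server may fill the caches by the placement belonging to $b$. The users learn $b$ from $(b,v)$ before they interpret their caches. The rest of the argument is unchanged. \qed

\subsection*{Proof of Theorem~\ref{th:corner}:}
We first bound the leakage of plain schemes from above and from below.

\begin{lemma}\label{lem:up}
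Let $s\ge1$ and $N\ge s+(K-t)/t$. There is a plain scheme with uncoded placement, cache size $M_t$ and $\mathbb F_2$-linear responses of at most $R_tF_0$ bits, such that for all $d$ and all $S$ with $|S|=j\le s$,
\[
\frac{I(Y_S;\C'_d)}{F_0}\le\frac j{t+1}+\frac{tj(j-1)}{2K}.
\]
\end{lemma}
\begin{proof}
Cut the files into equal layers and place each layer as in \cite{MAN}. Fix a demand with $m$ distinct files. Each layer is served by one of two deliveries. Rates and leakages below are normalized by the layer size.

The first is the delivery of \cite{YMA}, of rate $\rho_m$. At least $(m-j)^+$ requested files lie outside $S$. By Lemma~\ref{lem:chain} with $B=S$, the entropy of the response given $Y_S$ is at least $\rho_{(m-j)^+}$. The leakage about $Y_S$ is therefore at most $\sum_{i=(m-j)^++1}^mp_i$.

The second adds masks to the multicast pattern of device-to-device caching \cite{JCM}. Let each subfile $Y_{n,\Omega}$ consist of $t$ symbols $Y_{n,\Omega,i}$, $i\in\Omega$, from a large field of characteristic two. For each $t$-set $\Omega$ and each user $i\notin\Omega$, send
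\[
\Lambda_{\Omega,i}+\sum_{k\in\Omega}Y_{d_k,\,(\Omega\cup\{i\})\setminus\{k\},\,i},
\]
where $\Lambda_{\Omega,i}$ is a linear form in the $Nt$ symbols of $Y_{1,\Omega},\dots,Y_{N,\Omega}$. A user $k\in\Omega$ knows every term but its own, and in this way it receives each symbol that it lacks. The rate is $(K-t)/t=R_t(t+1)/t$.

For $|S|\le s$ and each $\Omega$, select $K-t$ of the $(N-|S|)t\ge K-t$ symbols with index $\Omega$ in files outside $S$. The square minor of the delivery matrix on the selected columns is a polynomial in the coefficients of the forms. Its part of highest degree is, up to sign, a product of generic determinants, one for each $\Omega$. So the polynomial is nonzero. Over a large enough field, we can make all these finitely many minors nonzero at once. The response is then uniform given $Y_S$, and it leaks nothing about $Y_S$.

Put $x_i=1-\rho_i/R_t\ge0$. Use the first delivery on a fraction $\alpha=1/(1+tx_m)$ of the layers and the second on the rest. The values of $\alpha$ are rational, so one number of layers works for all $m$. The total rate is
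\[
\alpha R_t(1-x_m)+\alpha tx_m\cdot R_t\frac{t+1}t=R_t .
\]
We claim that $(t+1)p_i\le1+tx_i$. This is clear if $p_i=0$. Otherwise $x_i=p_i(1-\frac i{K-t})$, and the claim reads $p_i(1+\frac{ti}{K-t})\le1$. This holds by Bernoulli's inequality, because
\[
p_i=\prod_{h=0}^{i-1}\Big(1-\frac t{K-h}\Big)\le\Big(1+\frac t{K-t}\Big)^{-i}.
\]
For $i\le m$ we also have $x_i-x_m\le(m-i)p_1/R_t=(m-i)(t+1)/K$. Hence $\alpha p_i\le\frac1{t+1}+\frac{t(m-i)}K$. Summing over $(m-j)^+<i\le m$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:low}
Consider a plain $(M_t+\epsilon,R_t+\epsilon)$ scheme with uncoded placement. Let $|S|=j\ge1$ and $g=\lfloor K/j\rfloor>t$. Then some demand $d$ satisfies
\begin{equation}\label{eq:low}
\Big(1-\frac tg\Big)\frac{I(Y_S;\C'_d)}{F_0}\ge\rho_j-\frac{tR_t}g-O(\epsilon),
\end{equation}
where the implied constant depends only on $N$ and $K$.
\end{lemma}
\begin{proof}
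Let $\mu_u$ be the fraction of database bits that are cached by exactly $u$ users. As in \cite{WTP,YMA}, average Lemma~\ref{lem:chain} over all orders of the users and all demands with distinct files. Such a bit is missed by the first $i$ users of a random order with probability $\binom{K-i}u/\binom Ku$. The sum of these probabilities over $i\in[K]$ is $\psi(u)=\frac{K-u}{u+1}$. Hence $\sum_u\mu_u\psi(u)\le\psi(t)+\epsilon$. The cache constraint gives $\sum_uu\mu_u\le t+\epsilon$. Since $\psi$ is decreasing and strictly convex, comparison with its tangent at $t$ yields $1-\mu_t=O(\epsilon)$.

Split the users into $j$ groups of at least $g$ users each. Let group $i$ request the $i$-th file of $S$, and call the response $\C'$. Let $\mathcal O$ be the set of bits of the files outside $S$, and let $\mathcal O_t$ consist of those cached exactly $t$ times. For $B\subseteq\mathcal O$, put $h(B)=H(\C'|Y_S,\mathcal O\setminus B)$. The bits are independent, so for $o\notin B$,
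\[
h(B\cup\{o\})-h(B)=I\big(o;\ \C',Y_S,\mathcal O\setminus(B\cup\{o\})\big).
\]
This increment lies in $[0,1]$ and does not increase as $B$ grows. In particular, $h(\mathcal O_t)\ge H(\C'|Y_S)-O(\epsilon)F_0$.

Draw a user $k_i$ uniformly from each group $i$. Let $B$ be the set of bits of $\mathcal O_t$ cached by none of these users. Each user is drawn with probability at most $1/g$, so each bit of $\mathcal O_t$ lies in $B$ with probability at least $1-t/g$. List $\mathcal O_t$ as $o_1,o_2,\dots$. As in Shearer's lemma \cite{CGFS}, the monotonicity of the increments gives
\[
h(B)\ge h(\emptyset)+\sum_{l:\,o_l\in B}\big(h(\{o_1,\dots,o_l\})-h(\{o_1,\dots,o_{l-1}\})\big).
\]
Therefore $\E h(B)\ge(1-t/g)h(\mathcal O_t)$.

Let $\Sigma$ be the sum over $i$ of the number of bits of the $i$-th file of $S$ that none of $k_1,\dots,k_i$ caches. Lemma~\ref{lem:chain} gives $H(\C')\ge\Sigma+h(B)$. Taking expectations and using $H(\C'|Y_S)=H(\C')-I(Y_S;\C')$, we get
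\[
\Big(1-\frac tg\Big)I(Y_S;\C')\ge\E\Sigma-\frac tgH(\C')-O(\epsilon)F_0 .
\]
Finally, average over all assignments of the users to groups of the chosen sizes. Then $(k_1,\dots,k_j)$ is a uniform tuple of distinct users, so the average of $\E\Sigma$ is at least $(\rho_j-O(\epsilon))F_0$. Since $H(\C')\le(R_t+\epsilon)F_0$, some assignment satisfies \eqref{eq:low}.
\end{proof}

\emph{Upper bounds.} Repeat the scheme of Lemma~\ref{lem:up}, send the $O(1)$ leftover bits uncoded, and apply Theorem~\ref{th:one} with $r=O(F)$. The resulting placement is uncoded up to relabeling.

For (i), take $s=1$, for which the hypothesis $N\ge K/t$ always holds. Then $H(Y_S|\C'_d)\ge\frac t{t+1}F-O(1)$ for every nonempty $S$. By \eqref{eq:unif}, $D\le(\log|\X|-\frac t{t+1}F)^++O(1)$. This gives both achievability claims.

For (ii) and (iii), since $\eta$ is increasing in $S$, Lemma~\ref{lem:up} gives
\[
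\eta(S)\ge\frac t{t+1}\min\{|S|,s\}-\frac{ts^2}{2K}\qquad\text{for all }S .
\]
The upper bound in (ii) follows from \eqref{eq:unif}. The upper bound in (iii) follows directly for the sets with $|S|\le s$, and from $a(S)\le\frac{st}{t+1}$ for the larger sets.

\emph{Lower bounds.} Relabeling changes neither the law of $Y$ nor $I(X;Y_S)$, so we may assume that the placement is uncoded. The plain scheme of Lemma~\ref{lem:conv} is then uncoded too.

For $j=1$ we have $g=K$ and $\rho_1=1-t/K$, and \eqref{eq:low} gives $\eta(\{n\})\le\frac t{t+1}+O(\epsilon)$. The prefix of size $\sigma\le1$ has $I(X;Y_1)=\lfloor\sigma F\rfloor$. Lemma~\ref{lem:conv} now completes (i).

For $1\le j\le s$ we have $g>t$ and $j\le K/2$. A union bound gives $p_i\ge1-it/K$, so $\rho_j\ge j-tj(j+1)/(2K)$. Also $K/g\le jK/(K-j+1)\le j+2j(j-1)/K$, so
\[
\frac{tR_t}g\le\frac{t}{t+1}\cdot\frac Kg\le\frac{tj}{t+1}+\frac{tj(j-1)}K .
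\]
Hence \eqref{eq:low} yields $\eta(S)\le\frac t{t+1}|S|+\frac{2ts^2}K+O(\epsilon)$ for $|S|\le s$. By Lemma~\ref{lem:conv}, a regular attribute satisfies
\[
\ku\ge a(S)-\frac t{t+1}|S|-\frac{2ts^2}K\qquad\text{whenever }|S|\le s .
\]
For the prefix of size $s$, take $S=[s]$ to obtain (ii). In (iii), sets with $|S|>s$ give negative values and cannot attain the maximum. This completes the proof. \qed

\subsection*{Proof of Theorem~\ref{th:two}:}
We use Theorem~\ref{th:hard}(c). Entropies and lengths are normalized by the file size, and terms that vanish with $\epsilon$ are omitted. Put $E=\sigma-\kappa$. Since $\sigma\le1$, each $\xi^\tau$ is supported on one file. So (c) asks for one placement and, for each $n$, a delivery with $H(Y_n|\C'_d)\ge E$ for all $d$.

\emph{Converse.} Let $\C_n$ be the response to the demand $(n,n)$ in the delivery that protects $Y_n$. Define
\[
m_n=\tfrac12\big(I(Y_n;Z_1)+I(Y_n;Z_2)\big),\qquad\gamma_n=I(Z_1;Z_2|Y_n),
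\]
and let $m$ and $\gamma$ be their averages over $n$. Independence of the files gives $m\le M/N$. Decodability gives $E\le H(Y_n|\C_n)\le H(Z_1)\le M$.

By Lemma~\ref{lem:chain}, $H(\C_n|Y_n,Z_k)\le H(\C_n)-1+I(Y_n;Z_k)$. In particular, $R\ge1-m\ge1-M/N$. Moreover,
\begin{align*}
H(\C_n)-1+E\le H(\C_n|Y_n)&\le H(\C_n|Y_n,Z_1)+H(\C_n|Y_n,Z_2)+\gamma_n\\
&\le2\big(H(\C_n)-1+m_n\big)+\gamma_n .
\end{align*}
The second inequality uses $I(\C_n;Z_1|Y_n)\le\gamma_n+H(\C_n|Y_n,Z_2)$. Averaging over $n$ gives
\begin{equation}\label{eq:same}
E\le R-1+2m+\gamma .
\end{equation}
If user $k$ requests $n$ and the other user requests $n'\ne n$, Lemma~\ref{lem:chain} gives
\[
R\ge2-I(Y_n;Z_k)-I(Y_{n'};Z_1,Z_2|Y_n).
\]
Also $\sum_{n'\ne n}I(Y_{n'};Z_1,Z_2|Y_n)\le H(Z_1,Z_2|Y_n)\le2M-2m_n-\gamma_n$. Averaging over $k$, $n$ and $n'$ yields
\begin{equation}\label{eq:dist}
\gamma\le(N-1)(R-2)+2M+(N-3)m .
\end{equation}
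With $\gamma\ge0$, $N\ge3$ and $m\le M/N$, this gives $3M+NR\ge2N$. Substituting \eqref{eq:dist} into \eqref{eq:same} gives
\[
E\le NR-2N+1+2M+(N-1)m\le NR+\Big(3-\frac1N\Big)M-2N+1 .
\]

\emph{Achievability.} Put $\mu=M/N$ and $z=\min\{\mu,\,R-2+3\mu\}$. Split each file $Y_n$ into parts $Y_{n,\emptyset},Y_{n,1},Y_{n,2},Y_{n,12}$ of sizes $1-2\mu+z$, $\mu-z$, $\mu-z$ and $z$. Each part is cached by the users in its index. The sizes are nonnegative by \eqref{eq:two1}, and rounding them costs $O(1)$ bits.

For a demand $(d_1,d_2)$, the basic delivery sends the uncached parts of the requested files and $Y_{d_1,2}\oplus Y_{d_2,1}$. Its rate is $2-3\mu+z\le R$ if $d_1\ne d_2$, and $1-\mu\le R$ if $d_1=d_2$. To protect $Y_n$ we modify it as follows.

If $Y_n$ is not requested, we make no change, and the equivocation of $Y_n$ is $1$.

Suppose that the demand is $(n,n')$ with $n'\ne n$; the demand $(n',n)$ is symmetric. User $1$ caches $M-\mu-(\mu-z)$ bits outside $Y_n$ and $Y_{n',1}$, and these appear nowhere in the basic delivery. Use them as a one-time pad on as much of $Y_{n,\emptyset}$ as they cover. Only the uncovered bits of $Y_{n,\emptyset}$ leak, so the equivocation of $Y_n$ is $\min\{1,M\}$.

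Suppose that the demand is $(n,n)$, and let $v=\min\{(N-1)(\mu-z),\,R-1+\mu\}$. From the other files, send the XOR of $v$ bits cached only by user $1$ and $v$ bits cached only by user $2$. Both users now know the first $v$ bits, and they also share $(N-1)z$ cached bits of the other files. These $(N-1)z+v$ bits are uniform and jointly independent of $Y_n$ and the XOR. Use them as a pad on as much of the basic delivery as they cover. The rate is $1-\mu+v\le R$, and the equivocation of $Y_n$ is $\min\{1,\ \mu+(N-1)z+v\}$.

If $v=(N-1)(\mu-z)$, this equals $\min\{1,M\}$. Otherwise $z<\mu$, so $z=R-2+3\mu$ and $v=R-1+\mu$. Then
\[
\mu+(N-1)z+v=NR+\Big(3-\frac1N\Big)M-2N+1 .
\]
By \eqref{eq:two2} and $E\le1$, the equivocation is at least $E$ in every case. \qed

\end{document}
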